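# A Short Proof of the Misclassification Rate of Spatial-Sign Based Sparse Quadratic Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Feng (2025) introduced SSQDA, a sparse quadratic classifier for high-dimensional elliptical populations, and bounded its misclassification rate relative to the oracle quadratic rule. We give a short proof of their bound that uses textbook concentration inequalities and no earlier result on spatial medians or spatial signs. The training sample enters through a single entrywise estimate, and an exact factorization handles the log-determinant. The proof needs fewer assumptions, removes the term $1/\log p$ from the bound, and gives the faster Gaussian rate in a few more lines.

**Keywords:** Elliptical distribution, quadratic discriminant analysis, spatial median.

## 1. Introduction

Quadratic discriminant analysis (QDA) separates two populations with means $\mu_1,\mu_2$ and covariance matrices $\Sigma_1,\Sigma_2$ by the sign of
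$$
Q(z)=(z-\mu_1)^TD(z-\mu_1)-2\beta^T(z-\bar\mu)-\log\det(I+D\Sigma_1). \tag{1.1}
$$
Here $\Omega_k=\Sigma_k^{-1}$, $D=\Omega_2-\Omega_1$, $\beta=\Omega_2(\mu_2-\mu_1)$ and $\bar\mu=(\mu_1+\mu_2)/2$. For normal populations with equal priors, this is the Bayes rule.

When the dimension $p$ exceeds the sample size, $Q$ can be estimated only under structural assumptions. Li and Shao (2015) and Jiang et al. (2018) obtained consistent rules under sparsity. Cai and Zhang (2021) estimated sparse $D$ and $\beta$ by constrained $\ell_1$ minimization and derived nearly optimal rates for normal data.

For elliptical populations, Shen and Feng (2025), abbreviated SF below, put spatial medians and spatial-sign covariance matrices into the programs of Cai and Zhang. Their main result, Theorem 3.2, bounds the misclassification rate of the resulting rule, SSQDA. Their appendix has fourteen lemmas. Four of them import entrywise bounds from Lu and Feng (2025) and a restricted spectral norm bound from Feng (2024). The method also appears in the monograph of Feng (2026, Section 5.7), whose preface directs readers to the original papers for full details. We compare with SF and have not examined the monograph's proofs.

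In this paper we prove all three theorems of SF, including the spatial-sign estimates they need. Three observations shorten the argument.

1. **One gradient formula controls the median and the signs.** In the radial direction, it confines the median to a small ball. Read coordinate by coordinate, it then bounds the median and the change in every spatial sign. No Bahadur expansion, such as that of Cheng et al. (2023), is needed.
2. **The determinant factorizes.** One factor involves only the error in $D$. The other is controlled by the entrywise error in $\Sigma_1$. Restricted spectral norms therefore disappear.
3. **The radius of the new observation needs one Chebyshev inequality.** The resulting bound on the score error serves both the elliptical and the Gaussian theorem.

The remaining ideas are known. The weighted-mean equation for the median goes back to Weiszfeld (1937), and localizing a minimizer by convexity is standard. The $\ell_1$ argument follows Candès and Tao (2007) and Cai et al. (2011). Centering the quadratic term by the log-determinant is due to Cai and Zhang (2021) and is also used by SF. The last step is the usual margin argument (Mammen and Tsybakov, 1999).

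Section 2 recalls the classifier, Section 3 states the results, and Section 4 concludes. All proofs of the theorems are in Section 5.

### 1.1. Notations

For vectors and matrices alike, $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are **entrywise**: the number of nonzero entries, the sum of absolute values, and the largest absolute value. We write $\|\cdot\|_2$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a random variable $Z$, let $\|Z\|_{\psi_\alpha}=\inf\{c>0:\mathbb Ee^{|Z/c|^\alpha}\le2\}$. The spatial sign is $U(x)=x/\|x\|_2$, with $U(0)=0$. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on the constants in the hypotheses and on the tuning constants $c_1,c_2$.

## 2. The spatial-sign based sparse quadratic rule

An observation from class $k\in\{1,2\}$ has the form $\mu_k+r\Gamma_ku$. Here $\Gamma_k\Gamma_k^T=\Sigma_k$, the vector $u$ is uniform on $\mathbb S^{p-1}$, and $r\ge0$ is independent of $u$ with $\mathbb Er^2=p$. We observe independent samples of sizes $n_1,n_2$. Let $n=\min(n_1,n_2)$, assume $n,p\ge3$, and put
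$$
K=\frac1{\sqrt p}+\sqrt{\frac{\log p}{n}},\qquad v=\operatorname{Var}(r^2/p).
$$

For the sample $X_1,\dots,X_{n_k}$ of class $k$, the spatial median $\tilde\mu_k$ is a minimizer of $m\mapsto\sum_i\|X_i-m\|_2$. The covariance estimator is $\tilde\Sigma_k=\tilde t_k\tilde S_k$, where
$$
\tilde S_k=\frac1{n_k}\sum_iU(X_i-\tilde\mu_k)U(X_i-\tilde\mu_k)^T,\qquad
\tilde t_k=\frac{\sum_{i,j,l\text{ distinct}}(X_i-X_j)^T(X_l-X_j)}{n_k(n_k-1)(n_k-2)}.
$$
Given sparsity levels $s_1,s_2$, set $\lambda_j=c_j\sqrt{s_j}\,K$ with $c_1,c_2$ sufficiently large constants. We take $s_1,s_2\ge1$, so that $\lambda_j>0$. Choose
$$
\tilde D\in\arg\min_{D'}\Big\{\|D'\|_1:\ \big\|\tfrac12\tilde\Sigma_1D'\tilde\Sigma_2+\tfrac12\tilde\Sigma_2D'\tilde\Sigma_1-\tilde\Sigma_1+\tilde\Sigma_2\big\|_\infty\le\lambda_1\Big\}, \tag{2.1}
$$
$$
\tilde\beta\in\arg\min_{\beta'}\Big\{\|\beta'\|_1:\ \|\tilde\Sigma_2\beta'-\tilde\mu_2+\tilde\mu_1\|_\infty\le\lambda_2\Big\}. \tag{2.2}
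$$
The SSQDA score is
$$
\tilde Q(z)=(z-\tilde\mu_1)^T\tilde D(z-\tilde\mu_1)-2\tilde\beta^T\Big(z-\frac{\tilde\mu_1+\tilde\mu_2}2\Big)-\log\det(I+\tilde D\tilde\Sigma_1). \tag{2.3}
$$
If a program is infeasible or the determinant is not positive, $\tilde Q$ may be defined arbitrarily.

The rule $G_{\tilde Q}$ selects class 1 when $\tilde Q(z)>0$ and class 2 otherwise, and $G_Q$ is defined in the same way. The new observation $z$ is independent of the training data and comes from each class with probability $1/2$. The risk $R(G)$ is the probability, given the training data, that $G$ misclassifies $z$.

## 3. Theoretical results

**Assumption 3.1** (Sparsity and size). $\|D\|_0\le s_1$, $\|\beta\|_0\le s_2$, and $\|D\|_F,\|\beta\|_2\le M_0$.

**Assumption 3.2** (Eigenvalues). The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[M_1^{-1},M_1]$.

**Assumption 3.3** (Inverse moment). In each class, $\xi=\|X-\mu_k\|_2$ satisfies $\mathbb E\xi^{-4}\le\zeta(\mathbb E\xi^{-1})^4<\infty$.

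**Assumption 3.4** (Radius). $\operatorname{Var}(r^2)\lesssim p^{3/2}$, that is, $v\lesssim p^{-1/2}$.

**Assumption 3.5** (Margin). $Q(z)$ has a density bounded by $M_2$ on a fixed interval $(-\delta_0,\delta_0)$.

All five are among the standing assumptions of SF. We do not need their conditions on the inverse shape matrices, on $\operatorname{Var}(r)$, or on higher moments and sub-Gaussianity of $\xi^{-1}$. Nor do we need $n_1\asymp n_2$. Our theorems are numbered as in SF.

**Theorem 3.1.** *Under Assumptions 3.1–3.3, if $K\lesssim1$ and $v\lesssim1$, then with probability $1-O(1/\log p)$,*
$$
\|\tilde D-D\|_F\lesssim s_1K,\qquad\|\tilde\beta-\beta\|_2\lesssim s_2K .
$$

The condition $K\lesssim1$ is weaker than the condition $(s_1+s_2)K\lesssim1$ of SF. They use $v\lesssim1$ through their Lemma 8.4. The main theorem is the following.

**Theorem 3.2.** *Under Assumptions 3.1–3.5,*
$$
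\mathbb E\big|R(G_{\tilde Q})-R(G_Q)\big|\lesssim(s_1+s_2)\log n\left(\sqrt{\frac1p}+\sqrt{\frac{\log p}n}\right).
$$

This implies the bound of SF, which has no absolute value on the left and an extra $1/\log p$ on the right. For normal data the rate is squared.

**Theorem 3.3.** *If both classes are normal and Assumptions 3.1, 3.2 and 3.5 hold, then*
$$
\mathbb E\big[R(G_{\tilde Q})-R(G_Q)\big]\lesssim(s_1+s_2)^2\log^2n\left(\sqrt{\frac1p}+\sqrt{\frac{\log p}n}\right)^2.
$$

Here it matters that the proof uses only four inverse moments. For normal data $\mathbb E\xi^{-p}=\infty$, so $\xi^{-1}$ is not sub-Gaussian.

**Remark 3.1.** SF invoke their standing radius and margin assumptions in proving their Theorem 3.2, but do not repeat them in its statement. The statement is false if both are omitted. Take $p=n_1=n_2=n$, $s_1=2$, $s_2=1$, $\mu_1=\mu_2=0$, and
$$
\Sigma_1=\operatorname{diag}(2,1,1,\dots,1),\qquad\Sigma_2=\operatorname{diag}(1,2,1,\dots,1).
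$$
Let $r=1/n$ with probability $1-n^{-2}$, and otherwise let $r$ take the value that makes $\mathbb Er^2=p$. Then $\xi^{-1}/\mathbb E\xi^{-1}\le1+O(1/p)$, and the other assumptions of SF hold. Since $Q(z)=(z_1^2-z_2^2)/2$, we have $R(G_Q)=\frac2\pi\arctan(2^{-1/2})<0.4$. With probability at least $1-2/n$, all training points have norm at most $\sqrt2/n$. For large $n$, zero is then feasible in (2.1) and (2.2), so $\tilde Q\equiv0$ and $R(G_{\tilde Q})=1/2$.

## 4. Conclusion

The guarantees for SSQDA follow from entrywise accuracy of its location and covariance estimators. After Lemma 5.1 the proof never refers to spatial signs, so it applies to any estimators that satisfy the conclusion of that lemma. Two limitations of the original theorem remain. The oracle $G_Q$ need not be the Bayes rule for non-normal data, and Assumption 3.4 excludes multivariate $t$ distributions with fixed degrees of freedom.

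## 5. Appendix: Proofs of Theorems

### 5.1. Useful lemmas

Besides the usual tail and moment bounds for the $\psi_1$ and $\psi_2$ norms, we use three facts from Vershynin (2018).

- For every fixed vector $w$, $\|\sqrt p\,w^Tu\|_{\psi_2}\lesssim\|w\|_2$ (Theorem 3.4.6).
- For $g\sim N(0,I)$ and every fixed matrix $A$, $\|g^TAg-\operatorname{tr}A\|_{\psi_1}\lesssim\|A\|_F$ (Hanson–Wright, Theorem 6.2.1).
- For $0<x\lesssim n$, the average of $n$ i.i.d. variables of bounded $\psi_1$ norm is within $O(\sqrt{x/n})$ of its mean with probability at least $1-2e^{-x}$ (Bernstein, Corollary 2.8.3). This covers products of two variables of bounded $\psi_2$ norm (Lemma 2.7.7).

Write a centered observation from either class as $\sqrt\tau\,W$, where $\tau=r^2/p$ and $W=\sqrt p\,\Gamma u$. Then $\mathbb EWW^T=\Sigma$, and Assumption 3.2 gives
$$
\|w^TW\|_{\psi_2}\lesssim\|w\|_2,\qquad\|W^TAW-\operatorname{tr}(\Sigma A)\|_{\psi_1}\lesssim\|A\|_F. \tag{5.1}
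$$
For the second bound, take $u=g/\|g\|_2$, note that $W^TAW=\mathbb E[g^T\Gamma^TA\Gamma g\mid u]$, and apply Jensen's inequality. In particular, $\operatorname{Var}\|W\|_2^2\lesssim p$.

**Lemma 5.1.** *Suppose that Assumptions 3.2 and 3.3 hold and $K\lesssim1$. On an event $\mathcal E$ of probability $1-O(1/n+1/p+v/\log p)$,*
$$
\|\tilde\mu_k-\mu_k\|_\infty+\|\tilde\Sigma_k-\Sigma_k\|_\infty\lesssim K,\qquad k=1,2.
$$

*Proof.* Fix a class, drop its index, and take $\mu=0$. The bounds improve with the sample size, so we may call that size $n$. We may also assume that $n$ and $p$ are large. Write $\langle\cdot\rangle$ for the average over $i=1,\dots,n$, and put
$$
t=\operatorname{tr}\Sigma\asymp p,\qquad U_i=U(X_i),\qquad V_i=\sqrt t\,U_i .
$$

*Step 1: signs about the true center.* Each $V_i$ is distributed as $V=\sqrt t\,W/\|W\|_2$. Since $\|W\|_2^2\ge p/M_1$, the vector $V$ is centered and $\|w^TV\|_{\psi_2}\lesssim\|w\|_2$. By Cauchy–Schwarz,
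$$
\|\mathbb EVV^T-\Sigma\|_\infty=\big\|\mathbb E\big[(1-\|W\|_2^2/t)VV^T\big]\big\|_\infty\lesssim p^{-1/2}.
$$
Bernstein's inequality, the sub-Gaussian tail bound and a union bound give, with probability $1-O(1/p)$,
$$
\|\langle V_i\rangle\|_\infty+\|\langle V_iV_i^T\rangle-\Sigma\|_\infty\lesssim K,\qquad
\max_i\|V_i\|_\infty\lesssim\sqrt{\log(np)}\lesssim\sqrt n\,K. \tag{5.2}
$$
The last inequality holds because $\log(np)\le2\log p+n/p$.

Let $\zeta_1=\mathbb E\|X_1\|_2^{-1}$ and $\nu_i=1/\|\zeta_1X_i\|_2$, so that $\mathbb E\nu_i=1$ and $\mathbb E\nu_i^4\le\zeta$. Conditioning on $U_2$ gives $\mathbb E(U_1^TU_2)^2\lesssim1/p$. Expanding the squares, we get
$$
\mathbb E\big(n\|\langle U_i\rangle\|_2^2-1\big)^2\lesssim\frac1p,\qquad
\mathbb E\|\langle U_iU_i^T\rangle\|_F^2\lesssim\frac1n+\frac1p .
$$
Put $\rho=10/\sqrt n$. By the inequalities of Markov and Chebyshev, with probability $1-O(1/n+1/p)$,
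$$
\|\langle U_i\rangle\|_2\le\frac\rho5,\quad
\|\langle U_iU_i^T\rangle\|_2\le\frac1{128\zeta},\quad
\langle\nu_i\rangle\ge\frac34,\quad
\langle\nu_i^2\rangle\le2\zeta,\quad
\max_i\rho\nu_i\le\frac12. \tag{5.3}
$$
For example, the last condition fails with probability at most $n(2\rho)^4\zeta\lesssim1/n$.

*Step 2: moving the center.* Assume (5.2) and (5.3). The point $\hat m=\zeta_1\tilde\mu$ minimizes the convex function $F(m)=\langle\|\zeta_1X_i-m\|_2\rangle$. For $\|m\|_2\le\rho$, let $a_i=1/\|U_i-\nu_im\|_2$. The triangle inequality gives $|1/a_i-1|\le\rho\nu_i\le1/2$. Hence
$$
U(\zeta_1X_i-m)=a_i(U_i-\nu_im),\qquad\tfrac23\le a_i\le2,\qquad|a_i-1|\le2\rho\nu_i. \tag{5.4}
$$
Thus $F$ is differentiable on this ball, $\langle a_i\nu_i\rangle\ge1/2$, and
$$
\nabla F(m)=\langle a_i\nu_i\rangle\,m-\langle U_i\rangle-\langle(a_i-1)U_i\rangle. \tag{5.5}
$$
On the sphere $\|m\|_2=\rho$, Cauchy–Schwarz and (5.3) give
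$$
m^T\nabla F(m)\ge\frac{\rho^2}2-\frac{\rho^2}5-2\rho\,\langle\nu_i^2\rangle^{1/2}\langle(m^TU_i)^2\rangle^{1/2}
\ge\rho^2\Big(\frac12-\frac15-\frac14\Big)>0.
$$
By convexity, $\hat m$ lies inside the ball, and so $\nabla F(\hat m)=0$.

Now take $m=\hat m$. By (5.2) and (5.4), $\|(a_i-1)V_i\|_\infty\lesssim\nu_iK$. Multiplying (5.5) by $\sqrt t$ therefore gives
$$
\tfrac12\sqrt t\,\|\hat m\|_\infty\le\|\langle V_i\rangle\|_\infty+\big\langle\|(a_i-1)V_i\|_\infty\big\rangle\lesssim K.
$$
Jensen's inequality gives $\zeta_1\ge t^{-1/2}$, so $\|\tilde\mu\|_\infty\lesssim K$. By (5.4), the recentered signs $\tilde V_i=\sqrt t\,U(X_i-\tilde\mu)$ satisfy
$$
\|\tilde V_i-V_i\|_\infty=\|(a_i-1)V_i-a_i\nu_i\sqrt t\,\hat m\|_\infty\lesssim\nu_iK.
$$
Both $\langle\nu_i^2\rangle$ and the diagonal of $\langle V_iV_i^T\rangle$ are bounded. By Cauchy–Schwarz, each entry of $t\tilde S=\langle\tilde V_i\tilde V_i^T\rangle$ is within $O(K+K^2)$ of the corresponding entry of $\langle V_iV_i^T\rangle$. With (5.2), this gives $\|t\tilde S-\Sigma\|_\infty\lesssim K$.

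*Step 3: the trace.* Expanding the definition of $\tilde t$ gives
$$
\tilde t=\langle\|X_i\|_2^2\rangle-\frac1{n(n-1)}\sum_{i\ne l}X_i^TX_l .
$$
The first term has mean $t$ and variance $(v\,\mathbb E\|W\|_2^4+\operatorname{Var}\|W\|_2^2)/n$. The second has mean zero and variance $2\operatorname{tr}(\Sigma^2)/(n(n-1))$. Hence $\mathbb E(\tilde t/t-1)^2\lesssim(v+1/p)/n$. Since $nK^2\ge\log p$, we have $|\tilde t/t-1|\le K$ except with probability $O(v/\log p+1/p)$. The lemma follows from $\tilde\Sigma=(\tilde t/t)\,t\tilde S$. ∎

### 5.2. The proof of Theorem 3.1

Work on $\mathcal E$. It has probability $1-O(1/\log p)$, because $v\lesssim1$ and $\log p\lesssim n$.

Each of (2.1) and (2.2) minimizes $\|\theta'\|_1$ subject to $\|\tilde A\theta'-\tilde b\|_\infty\le\lambda_j$. The target $\theta$, which is $\operatorname{Vec}(D)$ or $\beta$, solves $A\theta=b$, where respectively
$$
(A,b)=\big(\tfrac12\Sigma_1\otimes\Sigma_2+\tfrac12\Sigma_2\otimes\Sigma_1,\ \operatorname{Vec}(\Sigma_1-\Sigma_2)\big)
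\quad\text{or}\quad(A,b)=(\Sigma_2,\ \mu_2-\mu_1).
$$
In both cases $A\succeq M_1^{-2}I$ and $\|\tilde A-A\|_\infty+\|\tilde b-b\|_\infty\lesssim K$. Since $\|\theta\|_1\le M_0\sqrt{s_j}$ and $c_j$ is large,
$$
\|(\tilde A\theta'-\tilde b)-(A\theta'-b)\|_\infty\le\lambda_j\qquad\text{whenever }\|\theta'\|_1\le\|\theta\|_1 .
$$
Taking $\theta'=\theta$ shows that $\theta$ is feasible, so the minimizer satisfies $\|\tilde\theta\|_1\le\|\theta\|_1$. Taking $\theta'=\tilde\theta$ then gives $\|Ah\|_\infty\le2\lambda_j$, where $h=\tilde\theta-\theta$.

Let $T$ be the support of $\theta$. The inequality $\|\theta+h\|_1\le\|\theta\|_1$ implies $\|h_{T^c}\|_1\le\|h_T\|_1$, so $\|h\|_1\le2\sqrt{s_j}\|h\|_2$. Therefore
$$
M_1^{-2}\|h\|_2^2\le h^TAh\le4\sqrt{s_j}\,\lambda_j\|h\|_2,
$$
and $\|h\|_2\lesssim s_jK$. ∎

### 5.3. The proof of Theorem 3.2

Put $\varepsilon=(s_1+s_2)K$ and $H=\tilde D-D$. Risks lie in $[0,1]$, so in Theorems 3.2 and 3.3 we may assume that $\varepsilon$ is below a small constant. Section 5.2 shows that on $\mathcal E$,
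$$
\|H\|_F+\|\tilde\beta-\beta\|_2\lesssim\varepsilon,\quad
\|H\|_1\lesssim\sqrt{s_1}\,\varepsilon,\quad
\|\tilde D\|_1\lesssim\sqrt{s_1},\quad
\|\tilde\beta\|_1\lesssim\sqrt{s_2}. \tag{5.6}
$$

#### 5.3.1. Auxiliary lemmas

The next two lemmas use only Assumptions 3.1–3.3 and the smallness of $\varepsilon$.

**Lemma 5.2.** *On $\mathcal E$, we have $\det(I+\tilde D\tilde\Sigma_1)>0$ and*
$$
\log\frac{\det(I+\tilde D\tilde\Sigma_1)}{\det(I+D\Sigma_1)}=\operatorname{tr}(\Sigma_kH)+O(\varepsilon),\qquad k=1,2.
$$

*Proof.* Let $\Theta=\Omega_1+\tilde D=\Omega_2+H$. Since $\|H\|_2$ is small, $\Theta$ is invertible and $\|\Theta^{-1}\|_2\le2M_1$. Put
$$
\Delta=\tilde\Sigma_1-\Sigma_1,\qquad B=\Omega_1\Theta^{-1}\tilde D=\tilde D-\tilde D\Theta^{-1}\tilde D.
$$
Then $I+\tilde D\tilde\Sigma_1=\Theta\Sigma_1(I+B\Delta)$ and $I+D\Sigma_1=\Omega_2\Sigma_1$. Hence
$$
\frac{\det(I+\tilde D\tilde\Sigma_1)}{\det(I+D\Sigma_1)}=\det(I+\Sigma_2H)\,\det(I+B\Delta). \tag{5.7}
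$$
By (5.6), $\|B\|_1\le\|\tilde D\|_1+\|\tilde D\|_1^2\|\Theta^{-1}\|_\infty\lesssim s_1$. Writing the trace as a sum over indices gives
$$
|\operatorname{tr}\{(B\Delta)^q\}|\le(\|B\|_1\|\Delta\|_\infty)^q\le(C\varepsilon)^q\qquad(q\ge1).
$$
Also $|\operatorname{tr}\{(\Sigma_2H)^q\}|\le\|\Sigma_2H\|_F^q\le(C\varepsilon)^q$ for $q\ge2$.

Both matrices have spectral radius at most $C\varepsilon<1/2$. For $B\Delta$, this holds because its absolute column sums are at most $\|B\|_1\|\Delta\|_\infty$. We may therefore apply
$$
\det(I+M)=\exp\sum_{q\ge1}\frac{(-1)^{q-1}}q\operatorname{tr}(M^q)
$$
to both factors in (5.7). Their product is $\exp\{\operatorname{tr}(\Sigma_2H)+O(\varepsilon)\}$, which proves the case $k=2$. The case $k=1$ follows from
$$
|\operatorname{tr}\{(\Sigma_1-\Sigma_2)H\}|\le\|\Sigma_1D\Sigma_2\|_F\|H\|_F\lesssim\varepsilon.\qquad∎
$$

At this point SF bound $\|\tilde D\Delta\|_F$ instead, and in doing so identify $\sup\|\Delta w\|_2$ with $\sup|w^T\Delta w|$ over sparse unit vectors $w$. These quantities differ: for 1-sparse vectors, they are the largest column norm and the largest absolute diagonal entry. The factorization (5.7) avoids that step.

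**Lemma 5.3.** *Let $\eta=C\varepsilon\log n$ with $C$ large enough. Over the training data and $z$ jointly,*
$$
\mathbb P\big(|\tilde Q(z)-Q(z)|>\eta\big)\lesssim K^2+s_1v.
$$

*Proof.* We have $\mathbb P(\mathcal E^c)\lesssim K^2+s_1v$. Fix training data in $\mathcal E$, and let $z=\mu_k+y$ come from class $k$. With $e_j=\tilde\mu_j-\mu_j$, subtracting (1.1) from (2.3) and using Lemma 5.2 gives
$$
\begin{aligned}
\tilde Q(z)-Q(z)={}&(z-\mu_1)^TH(z-\mu_1)-\operatorname{tr}(\Sigma_kH)-2(\tilde\beta-\beta)^T(z-\bar\mu)\\
&-e_1^T(\tilde D+\tilde D^T)(z-\mu_1)+e_1^T\tilde De_1+\tilde\beta^T(e_1+e_2)+O(\varepsilon).
\end{aligned}
$$
By (5.6), $\|(\tilde D+\tilde D^T)e_1\|_2\le2\|\tilde D\|_1\|e_1\|_\infty\lesssim\varepsilon$. In the same way, $e_1^T\tilde De_1$ and $\tilde\beta^T(e_1+e_2)$ are $O(\varepsilon)$. Moreover, $\|\mu_2-\mu_1\|_2=\|\Sigma_2\beta\|_2\lesssim1$. Substituting $y=\sqrt\tau\,W$, we obtain
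$$
\tilde Q(z)-Q(z)=\tau\{W^THW-\operatorname{tr}(\Sigma_kH)\}+\sqrt\tau\,w^TW+(\tau-1)\operatorname{tr}(\Sigma_kH)+w_0,
$$
where $w$ and $w_0$ do not depend on $y$, and $\|w\|_2+|w_0|\lesssim\varepsilon$.

By Chebyshev's inequality, $|\tau-1|\le s_1^{-1/2}$ except with probability at most $s_1v$. In that case $\tau\le2$, and the third term has absolute value at most $s_1^{-1/2}M_1\|H\|_1\lesssim\varepsilon$. By (5.1), the expression in braces and $w^TW$ are both $O(\varepsilon\log n)$ except with probability $O(1/n)$. Since $1/n\le K^2$, the lemma follows. ∎

#### 5.3.2. Main proof

Assumption 3.5 gives $\mathbb P(|Q(z)|\le\eta)\le\max(2M_2,\delta_0^{-1})\,\eta$. The two rules can disagree at $z$ only if $|Q(z)|\le|\tilde Q(z)-Q(z)|$. By Lemma 5.3,
$$
\mathbb E\big|R(G_{\tilde Q})-R(G_Q)\big|
\le\mathbb P(|Q(z)|\le\eta)+\mathbb P\big(|\tilde Q(z)-Q(z)|>\eta\big)
\lesssim\eta+K^2+s_1v.
$$
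Assumption 3.4 gives $s_1v\lesssim s_1/\sqrt p\le\varepsilon$. Also $K^2\le\varepsilon$, so the right side is $O(\varepsilon\log n)$. ∎

### 5.4. The proof of Theorem 3.3

Now $r^2\sim\chi_p^2$, so $v=2/p$. Since $\varepsilon$ is small, $p\ge5$. Assumption 3.3 then holds, because
$$
\mathbb E\xi^{-4}\le\frac{M_1^2}{(p-2)(p-4)},\qquad\mathbb E\xi^{-1}\ge(M_1p)^{-1/2}.
$$
The class densities satisfy $Q=2\log(f_1/f_2)$. Thus $G_Q$ is the Bayes rule, and departing from it at $z$ raises the conditional error probability by
$$
\frac{|f_1(z)-f_2(z)|}{f_1(z)+f_2(z)}=\tanh\frac{|Q(z)|}4\le\min(|Q(z)|,1).
$$
Splitting the disagreement event as in Section 5.3.2 and applying Lemma 5.3,
$$
\begin{aligned}
\mathbb E\big[R(G_{\tilde Q})-R(G_Q)\big]
&\le\eta\,\mathbb P(|Q(z)|\le\eta)+\mathbb P\big(|\tilde Q(z)-Q(z)|>\eta\big)\\
&\lesssim\eta^2+K^2+s_1/p\lesssim\varepsilon^2\log^2n.\qquad∎
\end{aligned}
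$$
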